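# PROBABILISTIC COMPLEXITY OF GRAPHICAL MODELS: A COVERING FORMULA FOR UNDIRECTED GRAPHS, NO ALGORITHM FOR DIRECTED ONES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity of a conditional independence model is the least number of statements that generate it. Studený proved that this minimum is attained on dominant triplets. We determine exactly which sets of dominant triplets generate a model whose dominant triplets are all saturated or all marginal. Its complexity is then a covering number. For undirected graphs the four types of complexity reduce to two, and for non-complete chordal graphs the possible pairs of values are exactly $1\le k\le l\le 2^k-1$. This refutes Studený's conjecture that the four types coincide for decomposable models. For acyclic directed graphs, the probabilistic complexity (over finite-valued variables) is uncomputable, even if every directed path has at most two arrows. On general acyclic directed graphs with $n$ vertices it cannot be approximated within any computable additive error $o(n)$.

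*AMS classification:* 68T30, 62H05, 03D35.
*Keywords:* semi-graphoid, complexity, dominant triplet, decomposable model, Bayesian network, undecidability.

## 1 INTRODUCTION

How many conditional independence tests suffice to verify a structural model? Studený [18] called this number the complexity of the model and distinguished four types of it. His Theorem 2 says that a generator of least cardinality can always be composed of dominant triplets. It does not say which sets of dominant triplets are generators, so the closure of every candidate still has to be found. He asked for exact formulas, or an exact method of calculation, for common graphical models. He also conjectured that the four types coincide for decomposable models, and suggested that undirected graph models are more complex than directed ones.

Some bounds were known. An acyclic directed graph with $n$ vertices needs at most $n-1$ statements [20], while hidden variables can make the number exponential [5]. Later work improved the representation of models and the computation of closures [1, 3, 13], and [3] introduced a modified complexity based on stable independence. We are not aware of earlier answers to the three questions above.

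Two other lines of research are close to ours. The semi-graphoid rules are complete for saturated premises [6, 7] and for marginal premises [4]. General probabilistic implication is undecidable, as Li [11] and Kühne and Yashfe [8] proved, even when the premises come from two Bayesian networks [12]. These undecidability results concern prescribed premises. In the calculation of complexity the premises are chosen freely, and our main task is to build a single graph that forces their choice.

The second section fixes the concepts. In the third section we combine dominance with the known completeness results. This turns Studený's theorem into a covering formula for models whose dominant triplets are all saturated or all marginal (Theorem 1). We then find all possible complexities of decomposable models (Theorem 2). In the fourth section we construct graphs with a forced basis (Theorem 3). Our main result follows: no method calculates the probabilistic complexity of all Bayesian network models, even from the list of dominant triplets (Theorem 4).

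## 2 BASIC CONCEPTS

### 2.1 Structural models

**DEFINITION 1** For a finite non-empty set $N$, let $\mathcal T(N)$ consist of the triplets $\langle A,B|C\rangle$ of pairwise disjoint subsets of $N$ whose *sides* $A,B$ are non-empty. Juxtaposition denotes union. A *model* is a subset of $\mathcal T(N)$. It is a *semi-graphoid* if it is closed under

- symmetry: $\langle A,B|C\rangle\to\langle B,A|C\rangle$,
- decomposition: $\langle A,BC|D\rangle\to\langle A,C|D\rangle$,
- weak union: $\langle A,BC|D\rangle\to\langle A,B|CD\rangle$,
- contraction: $\langle A,B|CD\rangle,\langle A,C|D\rangle\to\langle A,BC|D\rangle$.

A *graphoid* is also closed under intersection: $\langle A,B|CD\rangle,\langle A,C|BD\rangle\to\langle A,BC|D\rangle$. A model is *probabilistic* if it is the set of conditional independence statements valid for some finite-valued random variables indexed by $N$. It is *positive probabilistic* if their joint distribution can be taken strictly positive. One-point ranges are allowed.

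Each of these four families contains $\mathcal T(N)$ and is closed under intersection of models [18]. The corresponding closure operations are $sem$, $gra$, $pro$ and $pos$. Every probabilistic model is a semi-graphoid, and every positive probabilistic model is closed for all four operations.

**CONVENTION** The letter $c$ denotes any of these four operations. We write $x$ for $\{x\}$. A triplet with an empty side is *trivial*, and in derivations it is regarded as a member of every model.

**DEFINITION 2** A *generator* of a $c$-closed model $\mathcal I$ is a set $\mathcal B$ with $c(\mathcal B)=\mathcal I$. The least cardinality of a generator is the *complexity* $\mathrm{com}_c(\mathcal I)$.

A triplet $\langle A,B|C\rangle$ *dominates* $\langle A',B'|C'\rangle$ if $A'\subset A$, $B'\subset B$ and $C\subset C'\subset ABC$. The maximal members of a model are its *dominant triplets*.

A semi-graphoid contains every triplet dominated by one of its members.

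**DEFINITION 3** Let $t=\langle A,B|C\rangle\in\mathcal T(N)$.

- The triplet $t$ is *saturated* if $ABC=N$, and *marginal* if $C=\emptyset$.
- Its *dual* is $t^*=\langle A,B|N\setminus ABC\rangle$.
- Its *trace* on $U\subset N$ is $\langle A\cap U,B\cap U|C\cap U\rangle$.
- It *splits* a set $S$ if $S$ meets both sides and $S\cap C=\emptyset$.

A set of triplets splits $S$ if one of its members does.

The next three lemmas are standard. Duality is due to Matúš [15], and Lemma 2 is the dependency basis property from database theory.

**LEMMA 1** Let $U,W\subset N$ be disjoint, with $U\ne\emptyset$.

(i) If $\mathcal J\subset\mathcal T(U)$ is $c$-closed, then so is its *lift*, the set of $t\in\mathcal T(N)$ whose trace on $U$ is trivial or belongs to $\mathcal J$.

(ii) If $\mathcal I\subset\mathcal T(N)$ is $c$-closed, then so is $\{\langle A,B|C\rangle\in\mathcal T(U);\ \langle A,B|CW\rangle\in\mathcal I\}$.

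(iii) Duality preserves dominance and maps semi-graphoids to semi-graphoids.

*Proof:* For $sem$ and $gra$, (i) and (ii) follow directly from the rules. For $pro$ and $pos$, add constant variables in (i). In (ii), intersect the models of the conditional distributions of $U$ given the possible values of $W$. For (iii), duality preserves the conditions defining dominance, exchanges decomposition with weak union, and maps contraction to contraction. □

**LEMMA 2** Let $\mathcal I$ be a semi-graphoid and let $X,W$ be disjoint. The sets $U\subset X$ with $\langle U,X\setminus U|W\rangle\in\mathcal I$ form a Boolean algebra, denoted by $\mathcal A(X|W)$.

*Proof:* Symmetry gives complements. If $U,U'$ belong to the family, then $\mathcal I$ contains the dominated triplets $\langle U\cap U',X\setminus U|W\rangle$ and $\langle U\cap U',U\setminus U'|W\cup(X\setminus U)\rangle$. Contraction shows that $U\cap U'$ belongs to the family. □

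**LEMMA 3** For $|S|\ge2$, let $\mathcal J_S$ be the set of triplets that do not split $S$. Then $\mathcal J_S$ is probabilistic, and it is positive probabilistic if $|S|=2$. The dual model $\mathcal J_S^*$ is always positive probabilistic.

*Proof:* For $\mathcal J_S$, copy one fair bit to all variables in $S$ and keep the others constant. If $|S|=2$, one can use two dependent bits with a positive distribution instead. The model $\mathcal J_S^*$ is induced by $P(x)=2^{-|N|}(1+\frac12\prod_{i\in S}x_i)$ on $\{-1,1\}^N$. Indeed, $\langle A,B|C\rangle$ fails for $P$ exactly when $S\subset ABC$ and $S$ meets both sides. □

In particular, for every $c$, a generator of a model splits every pair that the model splits.

### 2.2 Graphical models

For an undirected graph $G$, let $\mathcal I(G)$ be its separation model. For an acyclic directed graph $D$, let $\mathcal I(D)$ be its d-separation model [9, 17]. Both are positive probabilistic [19].

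Given an ordering of $D$ in which parents precede children, the *causal list* consists of the triplets $\langle v,\mathrm{pre}(v)\setminus\mathrm{pa}(v)|\mathrm{pa}(v)\rangle$. Here $\mathrm{pre}(v)$ and $\mathrm{pa}(v)$ are the sets of predecessors and parents of $v$. The semi-graphoid closure of the causal list is $\mathcal I(D)$ [20]. In particular, the triplets $\langle x,N\setminus x|\emptyset\rangle$ generate $\mathcal T(N)$.

If $\langle A,B|C\rangle\in\mathcal I(D)$, then the paths of length at most two give the following facts.

- **(D1)** No arrow joins the two sides.
- **(D2)** A vertex with children on both sides belongs to $C$.
- **(D3)** A vertex with parents on both sides lies outside $ABC$.

The moralization criterion [9] gives a partial converse.

- **(D4)** Suppose that $ABC$ contains the parents of its members, no arrow joins $A$ and $B$, and no vertex of $C$ has parents in both $A$ and $B$. Then $\langle A,B|C\rangle\in\mathcal I(D)$.

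## 3 DOMINANT TRIPLETS AND COVERINGS

### 3.1 Complexity calculation

The following criterion is known [7, 16]. We include a short proof.

**LEMMA 4** Let $\mathcal B$ consist of saturated triplets. Then $t\in sem(\mathcal B)$ if and only if $\mathcal B$ splits every set split by $t$.

*Proof:* Necessity holds because each $\mathcal J_S$ is a semi-graphoid. For sufficiency, write $t=\langle A,B|C\rangle$ and use induction on $|N\setminus C|$.

Some member of $\mathcal B$ splits $N\setminus C$. By weak union, $\langle S_1,S_2|C\rangle\in sem(\mathcal B)$ for a partition of $N\setminus C$ into non-empty sets $S_1,S_2$. Put $A_i=A\cap S_i$ and $B_i=B\cap S_i$.

The triplet $\langle A_1,B_1|CS_2\rangle$ splits only sets split by $t$, so it belongs to $sem(\mathcal B)$ by induction. Contraction with $\langle A_1,S_2|C\rangle$ gives $\langle A_1,B_1S_2|C\rangle$. In the same way we obtain $\langle A_2,B_2S_1|C\rangle$. These two triplets dominate $\langle A_1,B|CA_2\rangle$ and $\langle A_2,B|C\rangle$, and contraction gives $t$. □

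**DEFINITION 4** Let $\sigma(\mathcal I)$ be the least number of dominant triplets of $\mathcal I$ that together split every set split by $\mathcal I$. Let $\beta(\mathcal I)$ be the least number that split every *pair* split by $\mathcal I$.

Allowing arbitrary triplets of $\mathcal I$ changes neither number, because a triplet splits every set split by a triplet it dominates.

**THEOREM 1** Let $\mathcal I$ be a semi-graphoid and $\mathcal B$ a set of its dominant triplets.

(i) Suppose that all dominant triplets of $\mathcal I$ are saturated. Then $\mathcal I$ is probabilistic. For $c\in\{sem,pro\}$, the set $\mathcal B$ is a generator if and only if it splits every set split by $\mathcal I$. Hence
$$\mathrm{com}_{sem}(\mathcal I)=\mathrm{com}_{pro}(\mathcal I)=\sigma(\mathcal I).$$

(ii) Suppose moreover that $\mathcal I$ is a graphoid. Then it is positive probabilistic. For $c\in\{gra,pos\}$, the set $\mathcal B$ is a generator if and only if it splits every pair split by $\mathcal I$. Hence
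$$\mathrm{com}_{gra}(\mathcal I)=\mathrm{com}_{pos}(\mathcal I)=\beta(\mathcal I).$$

(iii) Suppose instead that all dominant triplets of $\mathcal I$ are marginal. Then $\mathcal I$ is positive probabilistic. For every $c$, the set $\mathcal B$ is a generator if and only if $\mathcal B^*$ splits every set split by $\mathcal I^*$. Hence all four complexities equal $\sigma(\mathcal I^*)$.

*Proof:* (i) Apply Lemma 4 to the class of all dominant triplets. It shows that $\mathcal I$ is the intersection of the models $\mathcal J_S$ over the sets $S$ not split by $\mathcal I$. So $\mathcal I$ is probabilistic. If $\mathcal B$ satisfies the condition, Lemma 4 gives $\mathcal I=sem(\mathcal B)\subset c(\mathcal B)\subset\mathcal I$. If $\mathcal B$ fails to split a set $S$ split by $\mathcal I$, then $c(\mathcal B)\subset\mathcal J_S$ by Lemma 3, so $c(\mathcal B)\ne\mathcal I$.

(ii) Let the edges of $G$ be the pairs not split by $\mathcal I$. The dominant triplets of $\mathcal I$ are separations of $G$, so $\mathcal I\subset\mathcal I(G)$.

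Suppose that $\mathcal B$ splits all non-edges. Weak union gives $\langle p,q|N\setminus pq\rangle$ for every non-edge $pq$. Induction on $|AB|$ with the intersection rule then gives every saturated $\langle A,B|C\rangle\in\mathcal I(G)$. Every triplet of $\mathcal I(G)$ is dominated by a saturated one, obtained by distributing the components of $G-C$ between the sides. Thus $gra(\mathcal B)=\mathcal I=\mathcal I(G)$.

This applies to the class of all dominant triplets, so $\mathcal I$ is positive probabilistic. It also proves sufficiency for both operations. Necessity follows from Lemma 3.

(iii) By Lemma 1(iii), part (i) applies to $\mathcal I^*$. Dualize its proof, using that every $\mathcal J_S^*$ is closed for all four operations.

In each case the formula follows, since the complexity is attained on dominant triplets [18, Theorem 2]. □

### 3.2 Undirected graphs

Parts (i) and (ii) apply to every model $\mathcal I(G)$. The sets it splits are those that induce disconnected subgraphs. Write $\sigma(G)$ and $\beta(G)$ for its two complexities. Thus $\sigma(G)$ is the least number of separations that split all disconnected sets. The number $\beta(G)$ is the least number of complete bipartite subgraphs that cover the edges of the complement of $G$. By part (iii), all four complexities of the covariance graph model $\mathcal I(G)^*$ equal $\sigma(G)$.

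Suppose that the removal of $C$ disconnects $G$ and the removal of no proper subset does. A saturated separation that splits $N\setminus C$ must then have conditioning set $C$. Hence $\sigma(G)$ is at least the number of such minimal cuts.

For example, join two vertices by $r\ge2$ internally disjoint paths with three inner vertices each. Every choice of one inner vertex from each path is a minimal cut. This graph has $n=3r+2$ vertices and probabilistic complexity at least $3^r$, whereas acyclic directed graphs need at most $n-1$ statements. This confirms, in the worst case, the comparison suggested in [18].

The inequality $m\le2^{\beta(G)}$ in the next proof is due to Lyu and Hicks [14].

**THEOREM 2** There is a non-complete chordal graph whose model satisfies
$$\mathrm{com}_{gra}=\mathrm{com}_{pos}=k,\qquad \mathrm{com}_{sem}=\mathrm{com}_{pro}=l$$
if and only if $1\le k\le l\le2^k-1$.

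*Proof:* Let $G$ be chordal and non-complete, with $m$ maximal cliques. Clearly $1\le\beta(G)\le\sigma(G)$.

Take a junction tree of $G$ [9]. Each of its edges gives a separation $\langle U\setminus U',U'\setminus U|U\cap U'\rangle$, where $U,U'$ are the unions of the cliques on the two sides of the edge. Let $S$ be disconnected. The cliques meeting one component of $S$ form a subtree, and the subtrees of different components are disjoint. On the path from one such subtree to another, the edge that leaves the first lies in none of the subtrees. Its separator therefore misses $S$, and its separation splits $S$. Hence $\sigma(G)\le m-1$.

Now take $\beta(G)$ separations $\langle A_i,B_i|C_i\rangle$ that split all non-edges. Give each maximal clique the binary word whose $i$-th letter is 1 exactly when the clique meets $B_i$. Two different maximal cliques contain the two ends of some non-edge, and no clique meets both sides of a separation. So the words are distinct, and $m\le2^{\beta(G)}$.

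Conversely, let $1\le k\le l\le2^k-1$ and $K=\{1,\dots,k\}$. Choose a family $\mathcal F$ of $l$ proper subsets of $K$ that includes all the sets $K\setminus i$. Make $K$ a clique, and for each $F\in\mathcal F$ add a vertex $w_F$ with neighbourhood $F$. This graph is chordal and has $l+1$ maximal cliques, so $\sigma\le l$.

A saturated separation that splits the disconnected set $w_F\cup(K\setminus F)$ has $w_F$ on one side and $K\setminus F$ on the other. Its conditioning set $C$ contains their common neighbours, so $C\cap K=F$. Different sets $F$ therefore need different separations, and $\sigma=l$. The sets $F=K\setminus i$ give pairs, so $\beta\ge k$. Finally, the $k$ separations
$$\langle\,\{w_F;\ i\notin F\},\ i\cup\{w_F;\ i\in F\}\,|\,K\setminus i\,\rangle$$
split all non-edges. □

## 4 ACYCLIC DIRECTED GRAPHS

### 4.1 A graph with a forced basis

We begin with the classical subcube count for covering a complete graph by bipartite graphs. A triplet *bisects* a set if each side contains exactly half of that set.

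**LEMMA 5** If $s$ triplets split all pairs in $X$, then $|X|\le2^s$. If equality holds, each of them bisects $X$.

*Proof:* Assign to $x\in X$ the set of words in $\{0,1\}^s$ that have 0 wherever $x$ is on the first side and 1 wherever it is on the second. These sets are non-empty and pairwise disjoint. If $|X|=2^s$, they are singletons that exhaust the cube. □

**DEFINITION 5** A *mixed list* is a set of triplets, each of which is marginal or saturated. A *normal list* over $N$ consists of marginal triplets $t_i=\langle A_i,B_i|\emptyset\rangle$, $1\le i\le k$, and saturated triplets $s_j=\langle A_j',B_j'|C_j'\rangle$, $1\le j\le l$. Here $k,l\ge1$, the sets $B_i$ may be empty, and we require that

1. $N=A_1\cup\dots\cup A_k$,
2. each $A_i$ contains a variable $p_i$ that occurs in no $t_{i'}$ with $i'\ne i$.

**LEMMA 6** From a mixed list $\mathcal M_0$ over $N_0$ one can compute a normal list $\mathcal M$ over a set $N$ such that, for every $c$, we have $c(\mathcal M)=\mathcal T(N)$ if and only if $c(\mathcal M_0)=\mathcal T(N_0)$.

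*Proof:* Append the trivial triplet $\langle N_0,\emptyset|\emptyset\rangle$ to the marginal triplets. Put a new variable $p_i$ into the first side of the $i$-th marginal triplet. Put all new variables into the second side of each remaining, saturated, triplet. Finally, add the saturated triplets $\langle p_i,N\setminus p_i|\emptyset\rangle$.

The resulting list is normal and lies in the lift of $c(\mathcal M_0)$, which gives one implication. Conversely, $c(\mathcal M)$ contains $\mathcal M_0$ by decomposition, and hence $c(\mathcal M_0)$ by Lemma 1(ii). If this is $\mathcal T(N_0)$, the added triplets complete a causal list of the graph on $N$ without arrows. □

**CONSTRUCTION** Given a normal list $\mathcal M$, take the disjoint vertex sets
$$Z=\{0,1\}^{k+l},\qquad N,\qquad Y=\{0,1\}^l .$$
Put $Z_i^a=\{z\in Z;\ z_i=a\}$ and $Y_j^a=\{y\in Y;\ y_j=a\}$. A *fibre* is a set of $2^l$ points of $Z$ with the same first $k$ coordinates. In the fibre where these coordinates are all 1, choose distinct points $q_1,\dots,q_l$. Put $Q=\{q_1,\dots,q_l\}$ and $Z^\circ=Z\setminus Q$. Note that $|Q|<|Z|/2$.

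The graph $D$ has the following arrows.

1. The parents of $x\in N$ are the points $z\in Z$ such that $z_i=0$ whenever $x\in A_i$, and $z_i=1$ whenever $x\in B_i$.
2. The children of $x\in N$ are the points $y\in Y$ such that $y_j=0$ whenever $x\in A_j'$, and $y_j=1$ whenever $x\in B_j'$.
3. Every point of $Z^\circ$ is a parent of all of $Y$, and $q_j$ is a parent of all of $Y_j^0$.

For $x\in N$, the set $\mathrm{pa}(x)$ is a non-empty union of fibres. By normality it misses $Q$, and $\mathrm{pa}(p_i)=Z_i^0$.

**LEMMA 7** If $c(\mathcal M)=\mathcal T(N)$, then $\mathrm{com}_c(\mathcal I(D))\le k+2l$.

*Proof:* Put $A_i=B_i=\emptyset$ for $i>k$, and define
$$u_i=\langle Z_i^0A_i,\ Z_i^1B_i\,|\,\emptyset\rangle\qquad(1\le i\le k+l),$$
$$v_j=\langle Y_j^0A_j'q_j,\ Y_j^1B_j'\,|\,C_j'\cup(Z\setminus q_j)\rangle\qquad(1\le j\le l).$$
These triplets belong to $\mathcal I(D)$ by (D4). Let $\mathcal I$ be their $c$-closure. We show that $\mathcal I$ contains the causal list for the order $Z,N,Y$, using the algebras of Lemma 2.

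*Vertices of $Z$.* The algebra $\mathcal A(Z|\emptyset)$ contains every $Z_i^0$, and hence every singleton.

*Vertices of $N$.* The triplets $u_i$ and $v_j$ dominate $\langle A_i,B_i|Z\rangle$ and $\langle A_j',B_j'|C_j'Z\rangle$. Lemma 1(ii) and the hypothesis give $\langle x,N\setminus x|Z\rangle\in\mathcal I$ for all $x\in N$.

The algebra $\mathcal A(Zx|\emptyset)$ contains $Z_i^1$ whenever $x\in A_i$, and $Z_i^0$ whenever $x\in B_i$. So it contains their union $Z\setminus\mathrm{pa}(x)$. Weak union gives $\langle x,Z\setminus\mathrm{pa}(x)|\mathrm{pa}(x)\rangle$. Contraction with $\langle x,N\setminus x|Z\rangle$ gives a triplet that dominates the required one.

Thus $\mathcal I$ contains the model of the subgraph on $ZN$. By (D4), in particular,
$$\langle w,NQ\setminus w\,|\,Z^\circ\rangle\in\mathcal I\qquad\text{for all }w\in NQ.\tag{1}$$

*Vertices of $Y$.* The algebra $\mathcal A(Y|ZN)$ contains every $Y_j^0$. Hence $\langle y,Y\setminus y|ZN\rangle\in\mathcal I$ for all $y\in Y$.

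Fix $y$ and put $R=ZN\setminus\mathrm{pa}(y)$, which is a subset of $NQ$. For $w\in R$, some $v_j$ splits $\{w,y\}$ and so dominates $\langle w,y|ZN\setminus w\rangle$. Contraction with (1) shows that $\{w\}\in\mathcal A(NQy|Z^\circ)$. Therefore $R$ belongs to this algebra, and weak union gives $\langle y,R|\mathrm{pa}(y)\rangle$. Contraction with $\langle y,Y\setminus y|ZN\rangle$ finishes the proof. □

**LEMMA 8** We always have $\mathrm{com}_c(\mathcal I(D))\ge k+2l$. If equality holds, then $c(\mathcal M)=\mathcal T(N)$.

*Proof:* Let $\mathcal B$ be a generator of $\mathcal I(D)$. The causal list splits every non-adjacent pair, so $\mathcal B$ does too, by Lemma 3.

Call a member of $\mathcal B$ *upper* if it splits a pair in $Z^\circ$, and *lower* if it splits a pair in $Y$. By (D3), no vertex of $Y$ occurs in an upper triplet. By (D2), the conditioning set of a lower triplet contains $Z^\circ$. In particular, no triplet is both upper and lower. Since $|Z^\circ|>2^{k+l-1}$, Lemma 5 gives at least $k+l$ upper and at least $l$ lower triplets. This proves the inequality.

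Suppose that $|\mathcal B|=k+2l$. Then $\mathcal B$ consists of exactly $k+l$ upper and $l$ lower triplets. We determine their traces on $N$, exchanging sides when convenient.

*Lower triplets.* Each of them bisects $Y$, by Lemma 5. Fix $j$ and a point $y\in Y_j^1$. Some $g_j\in\mathcal B$ has $q_j$ on its first side and $y$ on its second. It is lower, because $y$ occurs in it. By (D1) its second side misses $Y_j^0$, so its sides meet $Y$ exactly in $Y_j^0$ and $Y_j^1$. The triplets $g_1,\dots,g_l$ are therefore distinct, and they are all the lower triplets.

If $x\in N$ is on the first side of $g_j$, it has no child in $Y_j^1$, so $x\in A_j'$. Similarly, the second side meets $N$ inside $B_j'$. Every $x\in C_j'$ has children on both sides, so it is in the conditioning set. Hence the trace of $g_j$ on $N$ is trivial or dominated by $s_j$.

For $j'\ne j$, the point $q_{j'}$ has children on both sides of $g_j$, so it is in the conditioning set too. Consequently no lower triplet splits a pair in $Z$.

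*Upper triplets.* They must now split all pairs in $Z$, so each of them bisects $Z$. Fix $i\le k$ and a point $z\in Z^\circ\cap Z_i^1$, which exists because $|Q|<|Z|/2$. Some $h_i\in\mathcal B$ has $p_i$ on its first side and $z$ on its second. It is upper, because $z$ is not in its conditioning set. Since $\mathrm{pa}(p_i)=Z_i^0$, its sides meet $Z$ exactly in $Z_i^0$ and $Z_i^1$.

By (D1), the sides of $h_i$ meet $N$ inside $A_i$ and $B_i$, respectively. By (D3), no variable of $N\setminus A_iB_i$ occurs in $h_i$. Hence its trace on $N$ is trivial or dominated by $t_i$.

The triplets $h_1,\dots,h_k$ are distinct and split no pair within a fibre. By Lemma 5, each of the other $l$ upper triplets bisects every fibre. Every $x\in N$ then has parents on both its sides, so its trace on $N$ is trivial.

We have shown that $\mathcal B$ lies in the lift of $c(\mathcal M)$. By Lemma 1(i), so does $\mathcal I(D)$. But $\mathcal I(D)$ contains $\langle x,N\setminus x|Z\rangle$ for every $x\in N$, by (D4). Hence $c(\mathcal M)=\mathcal T(N)$. □

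Lemmas 6, 7 and 8 give the following theorem.

**THEOREM 3** From a mixed list $\mathcal M$ over $N$ one can compute an integer $m$ and an acyclic directed graph $D$ whose directed paths have at most two arrows, such that for every $c\in\{sem,gra,pro,pos\}$
$$\mathrm{com}_c(\mathcal I(D))\ge m,\qquad\text{with equality if and only if } c(\mathcal M)=\mathcal T(N).$$

### 4.2 Uncomputability

A matroid on a finite set $E$ is *entropic* if there are discrete random variables $\xi_e$, $e\in E$, and a number $\lambda>0$ with $H(\xi_S)=\lambda\,\mathrm{rank}(S)$ for all $S\subset E$. Here $H$ denotes Shannon entropy. Kühne and Yashfe proved that no algorithm decides whether a given matroid is entropic [8, Theorem 1.2].

The next lemma restates their result in the form we need. The translation of a matroid into independence conditions follows [8], and the use of copies to obtain disjoint triplets is an idea of Li [10].

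**LEMMA 9** No algorithm decides, for a mixed list $\mathcal M$ over $N$, whether $pro(\mathcal M)=\mathcal T(N)$.

*Proof:* Deleting loops, parallel copies and coloops does not affect whether a matroid is entropic. We may thus assume that $E\ne\emptyset$, every element lies in a circuit, and every circuit has at least three elements.

Let $K_0$ consist of a basis and one new element $e_0$. Let $\mathcal K$ consist of the circuits and $K_0$. Let $\mathcal L$ consist of the independent sets and the proper subsets of $K_0$. Call a family of finite-valued variables $\xi_e$, $e\in E\cup e_0$, a *solution* if they are not all constant and

(a) for $L\in\mathcal L$, the variables indexed by $L$ are mutually independent,

(b) for $e\in K\in\mathcal K$, the variable $\xi_e$ is almost surely a function of $\xi_{K\setminus e}$.

*A solution exists if and only if the matroid is entropic.* For a solution, $H(\xi_K)=\sum_{f\in K\setminus e}H(\xi_f)$ whenever $e\in K\in\mathcal K$. So the entropies of single variables are equal within each $K$. Using $K_0$ and the fundamental circuits of its basis, we see that they all equal one number $\lambda>0$. Then (a) and (b) give $H(\xi_S)=\lambda\,\mathrm{rank}(S)$.

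Conversely, an entropic representation satisfies (a) and (b) within $E$. If $K$ is a circuit and $x$ is a possible value of $\xi_K$, then $P(x)=\prod_{f\in K\setminus e}P(\xi_f=x_f)$ for each $e\in K$. Hence $P(\xi_e=x_e)=P(\xi_f=x_f)$ for $e,f\in K$. Two distinct variables of $K$ are independent, so every pair of their values occurs, and they are uniform. The entropies are equal, so all variables are uniform on the same finite number $q\ge2$ of values. Identify these values with residues modulo $q$, and let $\xi_{e_0}$ be the sum of the basis variables. This is a solution.

*The list.* Let $N$ contain three copies $e^1,e^2,e^3$ of every $e\in E\cup e_0$, and write $S^1=\{e^1;\ e\in S\}$. Let $\mathcal M$ consist of the non-trivial triplets
$$\langle e^a,N\setminus e^ae^b\,|\,e^b\rangle\qquad(a\ne b),\tag{2}$$
$$\langle e^1,(L\setminus e)^1\,|\,\emptyset\rangle\qquad(e\in L\in\mathcal L),\tag{3}$$
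$$\langle e^1,N\setminus K^1\,|\,(K\setminus e)^1\rangle\qquad(e\in K\in\mathcal K).\tag{4}$$
This is a mixed list. Given a solution, the variables $X_{e^a}=\xi_e$ satisfy $\mathcal M$ and are not mutually independent. So $pro(\mathcal M)\ne\mathcal T(N)$.

*Recovering a solution.* Suppose that variables $X_{e^a}$ satisfy $\mathcal M$ and are not mutually independent. Fix $e$, write $X_1,X_2,X_3$ for its copies, and write $R$ for all the remaining variables. As in the double Markov lemma [2, Problem 16.25], let $\xi_e$ be the conditional distribution of $(X_3,R)$ given $(X_1,X_2)$. It is a finite-valued random variable, and
$$(X_1,X_2)\perp\!\!\!\perp(X_3,R)\mid\xi_e.\tag{5}$$
By (2), $\xi_e$ is a function of $X_1$ and also a function of $X_2$. Since $X_1\perp\!\!\!\perp X_2\mid X_3$, it is a function of $X_3$ as well.

For $a\in\{1,2\}$ put $b=3$, and for $a=3$ put $b=1$. By (5), $X_a\perp\!\!\!\perp X_b\mid\xi_e$. In (2), conditioning on $X_b$ is the same as conditioning on $(X_b,\xi_e)$. Contraction therefore shows that
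$$X_{e^a}\text{ is independent of all the other variables }X\text{ jointly, given }\xi_e.\tag{6}$$

If all $\xi_e$ were constant, (6) would make the variables $X$ mutually independent. So they are not all constant. Condition (a) follows from (3).

By (4), $X_{e^1}$ and $X_{e^2}$ are independent given $X_{(K\setminus e)^1}$. Both determine $\xi_e$, so $H(\xi_e\mid X_{(K\setminus e)^1})=0$. By (6), replacing the conditioning variables $X_{f^1}$ by $\xi_f$, one at a time, does not change this conditional entropy. This proves (b).

Thus $pro(\mathcal M)\ne\mathcal T(N)$ exactly when the matroid is entropic. □

**LEMMA 10** Let $D^{(r)}$ consist of $r$ copies of an acyclic directed graph $D$, with all arrows from earlier copies to later ones. Then
$$\mathrm{com}_c(\mathcal I(D^{(r)}))=r\cdot\mathrm{com}_c(\mathcal I(D)).$$

*Proof:* A causal list of $D^{(r)}$ consists of causal lists of the copies, each conditioned on all earlier copies. By Lemma 1(ii), generators of the copies, conditioned in the same way, lie in $\mathcal I(D^{(r)})$ and generate it. This gives the upper bound.

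Let $\mathcal B$ generate $\mathcal I(D^{(r)})$, and let $\mathcal B_i$ be the set of its non-trivial traces on the $i$-th copy. By (D2) and (D3), each member of $\mathcal B$ has a non-trivial trace on at most one copy. Hence $|\mathcal B|\ge\sum_i|\mathcal B_i|$.

An active path inside a copy stays active when vertices outside the copy are conditioned on. So $\mathcal B_i\subset\mathcal I(D)$. The lift of $c(\mathcal B_i)$ contains $\mathcal B$, and hence all of $\mathcal I(D^{(r)})$. Therefore $c(\mathcal B_i)$ contains a causal list of $D$, and each $\mathcal B_i$ generates $\mathcal I(D)$. □

**THEOREM 4** (i) No algorithm computes $\mathrm{com}_{pro}(\mathcal I(D))$ for all acyclic directed graphs $D$ whose directed paths have at most two arrows.

(ii) Let $\varepsilon$ be a computable function with non-negative integer values such that $\varepsilon(n)/n\to0$. No algorithm returns, for every $n$ and every acyclic directed graph $D$ with $n$ vertices, an integer within $\varepsilon(n)$ of $\mathrm{com}_{pro}(\mathcal I(D))$.

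Both statements remain true if the input includes the list of dominant triplets of $\mathcal I(D)$.

*Proof:* Part (i) follows from Theorem 3 and Lemma 9. For (ii), given $D$ with $n$ vertices, search for an $r$ with $2\varepsilon(rn)<r$. Apply the supposed algorithm to $D^{(r)}$, divide by $r$ and round. By Lemma 10 the result is $\mathrm{com}_{pro}(\mathcal I(D))$, contrary to (i). Finally, the dominant triplets can be computed from the graph. □

**COROLLARY** There is an acyclic directed graph model with $\mathrm{com}_{pro}<\mathrm{com}_{sem}$, and there is one with $\mathrm{com}_{pos}<\mathrm{com}_{gra}$.

*Proof:* We always have $\mathrm{com}_{pro}\le\mathrm{com}_{sem}$, and $\mathrm{com}_{sem}$ is computable by a finite search. So the first claim follows from Theorem 4.

For the second claim take $N=\{1,2,3,4\}$ and the mixed list
$$\langle1,3|24\rangle,\quad\langle2,4|13\rangle,\quad\langle1,2|\emptyset\rangle,\quad\langle2,3|\emptyset\rangle,\quad\langle3,4|\emptyset\rangle,\quad\langle1,4|\emptyset\rangle .$$
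With its symmetric images it is a graphoid, since no other rule applies non-trivially. Expansion into entropies verifies the well-known identity for mutual information
$$I(1;3|24)+I(2;4|13)+I(1;2)+I(3;4)=I(1;2|34)+I(3;4|12)+I(1;3)+I(2;4).$$
Use it once as written and once with 2 and 4 exchanged. It follows that the positive probabilistic closure contains $\langle p,q|N\setminus pq\rangle$ for all six pairs. By the intersection rule this closure is $\mathcal T(N)$. Now apply Theorem 3. □

## 5 CONCLUSIONS

For models whose dominant triplets are all saturated or all marginal, the search over dominant triplets proposed in [18] is a covering problem, and no closure has to be computed. This includes all undirected graph models and covariance graph models. For decomposable models, the assumption of positivity can reduce the number of tests from $2^k-1$ to $k$, and no greater reduction is possible. For acyclic directed graphs both equalities of Theorem 1(i) and (ii) can fail, and the probabilistic complexity is uncomputable. Two questions remain.

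### 5.1 Positive distributions

Theorem 3 holds for the positive probabilistic closure, but Lemma 9 uses functional dependence. We have not decided whether $\mathrm{com}_{pos}$ is computable for acyclic directed graphs.

### 5.2 Approximation within a factor

The complexity of an acyclic directed graph with $n$ vertices is at most $n-1$, so a linear additive error is trivially attainable. The order of the error in Theorem 4(ii) is therefore best possible. We do not know whether some algorithm approximates $\mathrm{com}_{pro}$ of these models within a constant factor.
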